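\documentclass[11pt]{article}
\usepackage{amsthm,amsmath,amssymb,fullpage}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{observation}{Observation}
\newtheorem*{remark}{Remark}
\DeclareMathOperator{\val}{val}
\DeclareMathOperator{\gv}{gv}
\DeclareMathOperator{\opt}{opt}
\DeclareMathOperator{\diag}{diag}
\newcommand{\E}{\mathbb{E}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\Sig}{\mathcal{S}}
\newcommand{\tv}{d_{\mathrm{TV}}}

\title{Hierarchical Clustering: an Optimal Rounding for the Revenue Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the revenue problem of Moseley and Wang we are given nonnegative weights $w_{ij}$ on pairs of $n$ data points. We seek a tree on these points that maximizes $\sum_{i<j}w_{ij}(n-|T_{ij}|)$, where $T_{ij}$ is the smallest subtree containing $i$ and $j$. A sequence of algorithms based on semidefinite programming raised the approximation ratio from $1/3$ to the $0.585$ of Alon, Azar and Vainstein.

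We determine how far Gaussian rounding can take this sequence. We define a constant $\alpha^*$ through a partitioning problem in Gaussian space, and give a polynomial time $(\alpha^*-\epsilon)$ approximation for every $\epsilon>0$. This ratio is tight in two senses. The basic semidefinite relaxation has integrality gap instances of ratio $\alpha^*+\epsilon$, and no Gaussian rounding guarantees more than $\alpha^*$, even when its input comes from a true distribution over trees. We also show that $\alpha^*$ is computable and that $0.6\le\alpha^*\le2(\sqrt2-1)<0.829$. All the results are unconditional.
\end{abstract}

\section{Introduction}

A Hierarchical Clustering (HC) tree describes a data set at all scales at once. Its leaves are the data points and each of its subtrees is a cluster. Dasgupta \cite{Das} proposed to judge such trees by a cost function, and Moseley and Wang \cite{MW} introduced the complementary revenue problem. Given similarities $w_{ij}\ge0$ on a set $V$ of $n$ points, it asks for
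\[
\max_T\ \sum_{i<j}w_{ij}\,(n-|T_{ij}|),
\]
where $|T_{ij}|$ counts the leaves below the least common ancestor of $i$ and $j$.

Random splitting and average-linkage are $1/3$ approximations \cite{MW}. Semidefinite programming (SDP) improved this to $0.3364$ \cite{CCN}, then to $0.4246$ \cite{Ahm}, and then to $0.585$ \cite{AAV}. The last of these algorithms finds a good bisection and splits each side at random. Even with an exact bisection it cannot beat $2/3$: on a star it earns about $n/3$ per edge, while the optimum earns about $n/2$. A better algorithm may choose the shape of its tree and use the SDP at every level. It is therefore natural to ask for the best ratio that can be obtained in this way, and for an algorithm that obtains it.\\

\noindent\textbf{Our contributions.} We define a constant $\alpha^*$ (Definition \ref{def.alpha}) and prove the following.
\begin{itemize}
\item For every $\epsilon>0$ the revenue problem has a polynomial time $(\alpha^*-\epsilon)$ approximation (Theorem \ref{thm.alg}). The algorithm is explicit and does not need to know $\alpha^*$.
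\item No algorithm guarantees more than $\alpha^*$ times the value of the basic SDP. Moreover, no Gaussian rounding guarantees more than $\alpha^*$ times the optimum, whichever level of an SDP hierarchy supplies its input (Theorem \ref{thm.tight}).
\item The constant $\alpha^*$ can be computed to any precision (Theorem \ref{thm.comp}), and $0.6\le\alpha^*\le2(\sqrt2-1)$ (Theorem \ref{thm.bounds}). In particular the algorithm improves on \cite{AAV}.
\end{itemize}

\begin{remark}
These results fall short of the approximation threshold among all polynomial time algorithms, as we do not prove that beating $\alpha^*$ is computationally hard. Even for Boolean problems with a cardinality constraint, the known passage from integrality gaps to hardness is lossy \cite{GL}. We also do not know the numerical value of $\alpha^*$, and our procedure for computing it is too slow to run.
\end{remark}

\noindent\textbf{Techniques.} Embedding the leaves of the optimal tree on a line, as in \cite{AAV}, lets us replace it by a tree of constant size whose leaves serve as labels. We relax the labeling by an SDP in which most pairs of points are nearly uncorrelated. We then project the SDP vectors to constant dimension, group the points with nearly equal projections, and search over all small trees for the grouped instance.

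The difficulty is that the revenue of an edge depends on cluster sizes, which the rounding itself determines. A good rounding may use any number of Gaussians and a tree unrelated to that of the SDP. We show that all cluster sizes concentrate simultaneously, with an error that depends on neither of these (Lemma \ref{lem.conc}). We apply this both to the input and to the grouped instance. The grouped instance also serves as the integrality gap.\\

\noindent\textbf{Related work.} Our proof follows the framework developed for constraint satisfaction problems by Raghavendra \cite{Rag} and by Raghavendra and Steurer \cite{RS}. The idea of projecting, grouping and searching, and its use for computing an integrality gap, come from \cite{RS}. Uncorrelated SDP solutions were introduced in \cite{BRS,RT}. Raghavendra and Tan \cite{RT} used them to handle cardinality constraints and to turn integrality gaps into dictatorship tests. Ghoshal and Lee \cite{GL} continued that work, and also had to deal with a variance that grows with the dimension. Our two tight examples are modeled on those of Feige and Schechtman \cite{FS} and of Karloff \cite{Kar} for \textsc{Max-Cut}.

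Vainstein et al.\ \cite{Vai} proved that trees of constant size are nearly optimal for the revenue problem, and deduced an approximation scheme for dense instances. Lemma \ref{lem.sketch} is a weighted form of their result. In general the problem is APX-hard under the Small Set Expansion hypothesis \cite{Ahm}. For Dasgupta's cost an $O(\sqrt{\log n})$ approximation is known, and the same hypothesis excludes every constant ratio \cite{CC}.

\section{Notation and Preliminaries}

We scale the weights to sum to $1$ and divide the revenue by $n$. The optimal revenue is denoted by $OPT$. Random splitting gives $OPT\ge\frac13(1-\frac2n)$. We write $\|\cdot\|$ for the Frobenius norm, $\tv$ for total variation distance, and $u$ for the uniform distribution on $[q]$. For a distribution $p$ on $[q]$ we let $C(p)=\diag(p)-pp^\top$, the covariance matrix of the indicator vector of a sample from $p$.

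\begin{definition}
A \emph{sketch} is a finite rooted tree $\tau$, whose leaves are called \emph{labels}. We denote by $\tau_{ab}$ the set of labels below the least common ancestor of $a$ and $b$, with $\tau_{aa}=\{a\}$. For a distribution $\mu$ on labels and a distribution $\pi$ on pairs of labels, let
\[
r_\mu(a,b)=1-\mu(\tau_{ab}),\qquad r_\mu(\pi)=\sum_{a,b}\pi(a,b)\,r_\mu(a,b).
\]
\end{definition}

\noindent The sketch will be clear from context. Note that
\begin{equation}\label{eq.cont}
|r_\mu(\pi)-r_{\mu'}(\pi')|\le\tv(\mu,\mu')+\tv(\pi,\pi').
\end{equation}

\begin{definition}
A \emph{weighted instance} $H=(V,\beta,w)$ consists of a distribution $\beta$ on a finite set $V$ and a distribution $w$ on $V\times V$, with loops allowed. A \emph{labeling} is a sketch together with a distribution $x_i$ on its labels for each $i\in V$. Its value is $\E_{(i,j)\sim w}\,r_\nu(x_ix_j^\top)$, where $\nu=\E_{k\sim\beta}\,x_k$. The supremum of these values is $\opt(H)$.
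\end{definition}

An ordinary instance has uniform $\beta$ and no loops. If $\beta$ is rational and positive, we may \emph{blow up} $H$ to an ordinary instance. To do so, replace each $i$ by $n\beta(i)\ge2$ copies, and spread each weight evenly over the corresponding pairs of distinct copies.

\begin{observation}\label{obs.blow}
An ordinary instance satisfies $OPT\ge\opt-2/n$. A blow-up of $H$ satisfies $OPT\le\opt(H)$.
\end{observation}

\begin{proof}
For the first claim, sample the labels independently and make each point a child of its label. Every third point $k\notin\{i,j\}$ contributes in expectation to the revenue of $\{i,j\}$ exactly what it contributes to the value. For the second, use the optimal tree as a sketch and let $x_i$ be uniform on the copies of $i$. The only change is that a loop may pick one copy twice, which can only increase the value.
\end{proof}

\begin{definition}
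A \emph{solution} for $H$ consists of a sketch with label set $[q]$ and, for each $i\in V$, a distribution $p_i$ on $[q]$ and a matrix $g_i\in\mathbb R^{D\times q}$ (for some $D$), such that
\begin{align*}
g_i^\top g_i&\preceq C(p_i)&&\text{for all }i,\\
\pi_{ij}:=p_ip_j^\top+g_i^\top g_j&\ge0\ \text{ entrywise}&&\text{whenever }w(i,j)>0.
\end{align*}
Its \emph{value} is $\E_{(i,j)\sim w}\,r_\mu(\pi_{ij})$, where $\mu=\E_{k\sim\beta}\,p_k$. Its \emph{correlation} is $\E\|g_i^\top g_k\|$ for independent $i,k\sim\beta$.
\end{definition}

The first condition implies $\|g_i\|\le1$ and $g_i\mathbf 1=0$. Hence $\pi_{ij}$ is a distribution with marginals $p_i$ and $p_j$. In an ordinary instance we may add private rows to each $g_i$ until $g_i^\top g_i=C(p_i)$. So for a fixed sketch and a fixed $\mu$, this is the basic SDP of \cite{Rag}, written in terms of covariances, with the label frequencies constrained to be $\mu$. A solution passes to a blow-up with the same value and correlation.

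To define $\alpha^*$ we keep only the local data of a solution.

\begin{definition}
A \emph{template} $\T$ consists of a sketch with label set $[q]$, a distribution $\beta$ on a finite set of types, a distribution $p_i$ on $[q]$ for each type $i$, and a finitely supported distribution on triples $(i,j,\pi)$. In each triple, $i$ and $j$ are types, possibly equal, and $\pi$ is a distribution on $[q]^2$ with marginals $p_i$ and $p_j$. We set $\val(\T)=\E\,r_\mu(\pi)$, where $\mu=\E_{k\sim\beta}\,p_k$.
\end{definition}

Every solution gives a template of the same value, whose types are the points. For a triple $(i,j,\pi)$ and a dimension $d$, the \emph{Gaussian pair} $(Y,Y')$ is a pair of $d\times q$ matrices. Its $d$ pairs of rows are independent centered Gaussians, each having the covariance of the pair of indicator vectors of $(a,b)\sim\pi$. In particular the rows of $Y$ have covariance $C(p_i)$, and we call such a matrix a \emph{Gaussian of type $i$}.

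\begin{definition}\label{def.alpha}
A \emph{Gaussian rounding} of $\T$ consists of a dimension $d$, a new sketch, and for each type $i$ a measurable map $\Phi_i$ from $\mathbb R^{d\times q}$ to distributions on the new labels. Let $\nu=\E\,\Phi_k(Y)$, where $k\sim\beta$ and $Y$ is a Gaussian of type $k$. The value of the rounding is
\[
\E\ r_\nu\big(\Phi_i(Y)\,\Phi_j(Y')^\top\big),
\]
taken over a random triple and its Gaussian pair. Let $\gv(\T)$ be the supremum of these values, and let
\[
\alpha^*=\inf\{\gv(\T)/\val(\T):\ \val(\T)>0\}.
\]
\end{definition}

Random hyperplanes, biased thresholds \cite{RT,ABG} and random splitting, combined in any order, are Gaussian roundings. Choosing a uniform leaf of a deep complete binary tree shows that $\gv(\T)\ge1/3$. We will use the bound $\alpha^*<0.83$, whose proof in Section \ref{sec.bounds} is independent of the sections before it. Throughout, $\delta\le1/120$ is the reciprocal of an integer.

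\section{Existence of a High Revenue Rounding of Bounded Size}

We will define a finite set $\Sig=\Sig(q,\delta)$ of \emph{signatures} and, for each template $\T$ with $q$ labels, a weighted instance $H_\T$ on $\Sig$.

\begin{theorem}\label{thm.exist}
Every template $\T$ with $q$ labels satisfies
\[
\alpha^*\val(\T)-11\delta\ \le\ \opt(H_\T)\ \le\ \gv(\T).
\]
\end{theorem}

\noindent\textbf{Defining the signatures:} Let $\zeta=\delta^4/(8q^2)$ and $d=\lceil9/(\delta\zeta^2)\rceil$. Let $K$ be the set of pairs $(p,g)$ in which $p$ is a distribution on $[q]$ with all entries at least $\delta/q$, and $g\in\mathbb R^{d\times q}$ satisfies $g^\top g\preceq C(p)$. This set is compact and convex, and it has nonempty interior in the affine space $\{\sum_ap(a)=1,\ g\mathbf 1=0\}$. We may therefore fix a finite set $\Sig\subset K$ of rational points such that every point of $K$ is within $\zeta$, in both coordinates, of some point of $\Sig$.

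Given a distribution $p$ and a matrix $Y\in\mathbb R^{d\times q}$, let
\[
\tilde p=(1-\delta)p+\delta u,\qquad\tilde g=(1-\delta)Y/\sqrt d .
\]
If $(\tilde p,\tilde g)\notin K$, replace $\tilde g$ by $0$. The signature $s(p,Y)$ is the first point of $\Sig$ within $\zeta$ of $(\tilde p,\tilde g)$. In $H_\T$, the distribution on points is the law of $s(p_k,Y)$, for $k\sim\beta$ and $Y$ a Gaussian of type $k$. The distribution on pairs is the law of $(s(p_i,Y),s(p_j,Y'))$, for a random triple and its Gaussian pair.\\

Each signature has the form $(p,g)$, so the signatures are themselves a candidate solution. We first show that this candidate is nearly feasible and nearly uncorrelated.

\begin{lemma}\label{lem.sig}
There is a weighted instance $H'$, obtained from $H_\T$ by moving the distribution on pairs by at most $\delta$ in $\tv$, for which the signatures and the sketch of $\T$ form a solution. Its value is at least $\val(\T)-6\delta$ and its correlation is at most $3\zeta$.
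\end{lemma}

\begin{proof}
Draw $(i,j,\pi)$ and $(Y,Y')$. Call the draw \emph{good} if the three matrices
\[
Y^\top Y/d-C(p_i),\qquad Y'^\top Y'/d-C(p_j),\qquad Y^\top Y'/d-(\pi-p_ip_j^\top)
\]
have norm at most $\zeta$. A row $y$ of $Y$ or $Y'$ has $\E\|y\|^2\le1$ and $\E\|y\|^4\le3$. Thus each matrix has expected squared norm at most $3/d$, and the draw is good with probability at least $1-9/(d\zeta^2)\ge1-\delta$. We obtain $H'$ by conditioning the distribution on pairs on this event.

Consider a good draw. Let $\Pi=qC(u)$ be the projection orthogonal to $\mathbf 1$. Since $Y\mathbf 1=0$ and $C$ is concave,
\[
(1-\delta)^2\,Y^\top Y/d\ \preceq\ (1-\delta)C(p_i)+\zeta\Pi\ \preceq\ (1-\delta)C(p_i)+\delta C(u)\ \preceq\ C(\tilde p_i).
\]
So $\tilde g$ is not replaced by $0$, and the same holds for $Y'$. Let
\[
\tilde\pi=\tilde p_i\tilde p_j^\top+(1-\delta)^2(\pi-p_ip_j^\top).
\]
This is the law of a sample from $\pi$ in which each label is independently resampled from $u$ with probability $\delta$. Hence its entries are at least $\delta^2/q^2$, and $\tv(\tilde\pi,\pi)\le2\delta$.

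If the two signatures are $(p,g)$ and $(p',g')$, then $\|pp'^\top+g^\top g'-\tilde\pi\|\le5\zeta\le\delta^2/q^2$. Therefore $pp'^\top+g^\top g'$ is nonnegative and within $3\delta$ of $\pi$ in $\tv$. The label frequencies of the new solution are within $\delta+\sqrt q\,\zeta\le2\delta$ of $\mu$. By \eqref{eq.cont}, the pair earns at least $r_\mu(\pi)-5\delta$. The conditioning costs at most another $\delta$.

Finally, independent Gaussians $Y,Y'$ of any two types satisfy $\E\|Y^\top Y'\|^2\le d$. So the correlation is at most $1/\sqrt d+2\zeta\le3\zeta$.
\end{proof}

Definition \ref{def.alpha} measures clusters by their expected sizes. We next show that on an uncorrelated solution the actual sizes are just as good. To \emph{run} a Gaussian rounding $\Phi$ on a solution, draw a matrix $Z$ of independent standard Gaussians, with $D$ columns and one row per dimension of $\Phi$. Independently for each $i$, draw $N_i$ with independent Gaussian rows of covariance $C(p_i)-g_i^\top g_i$. Point $i$ then uses $\Phi_i(Zg_i+N_i)$. For fixed $Z$ this defines the labeling $x_i^Z=\E_{N_i}\Phi_i(Zg_i+N_i)$.

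\begin{lemma}\label{lem.conc}
Suppose that a solution has correlation at most $\delta^4/q$, and that $p_i(a)\ge\delta/q$ for all $i$ and $a$. Then for every Gaussian rounding $\Phi$ of its template, the expected value of $x^Z$ is within $4\delta$ of the value of $\Phi$.
\end{lemma}

\begin{proof}
Let $\nu^Z=\E_{k\sim\beta}\,x_k^Z$, so that $\E_Z\nu^Z=\nu$. Given $i$ and $j$, take $N_i$ and $N_j'$ independent, even if $i=j$. Then $(Zg_i+N_i,Zg_j+N'_j)$ is the Gaussian pair of $(i,j,\pi_{ij})$. So the value of $\Phi$ is $\E_Z\E_{(i,j)\sim w}\,r_\nu\big(x_i^Z(x_j^Z)^\top\big)$. The expected value of $x^Z$ is the same expression with $\nu^Z$ in place of $\nu$. It is thus enough to show that
\[
\E\max_A|\nu^Z(A)-\nu(A)|\le4\delta,
\]
where $A$ ranges over the label sets of subtrees of the new sketch.

We use Gebelein's theorem (see \cite[Chapter 10]{Jan}): for two jointly Gaussian vectors, the largest correlation between a function of one and a function of the other is attained by linear functions. For $z\perp\mathbf 1$ we have
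\[
z^\top C(p_i)z=\min_c\sum_ap_i(a)(z_a-c)^2\ge(\delta/q)\|z\|^2 .
\]
All rows are orthogonal to $\mathbf 1$, and different rows are independent. Hence linear functions of $Zg_i+N_i$ and of $Zg_k+N'_k$ have correlation at most $(q/\delta)\|g_i^\top g_k\|$. A function with values in $[0,1]$ has variance at most $1/4$. So every set $P$ of new labels satisfies
\[
\operatorname{Var}\nu^Z(P)=\E_{i,k\sim\beta}\operatorname{Cov}\big(x_i^Z(P),x_k^Z(P)\big)\le\frac q{4\delta}\,\E\|g_i^\top g_k\|\le\frac{\delta^3}4 .
\]

Embed the new labels on a line so that every subtree is an interval. For $t=1,\dots,1/\delta$, select the shortest prefix of $\nu$-mass at least $t\delta$, and also that prefix without its last label. The largest deviation $|\nu^Z(P)-\nu(P)|$ over these $2/\delta$ prefixes has expectation at most $\sqrt{(2/\delta)\delta^3/4}\le\delta$. Select also the empty and full prefixes, which have no deviation. Every prefix lies between two selected ones whose $\nu$-masses differ by at most $\delta$. So the largest deviation over all prefixes has expectation at most $2\delta$. Each subtree is a difference of two prefixes, and the lemma follows.
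\end{proof}

\begin{proof}[Proof of Theorem \ref{thm.exist}]
A labeling $x$ of $H_\T$ defines the Gaussian rounding $\Phi_i(Y)=x_{s(p_i,Y)}$, which has the same value. This is the upper bound.

For the lower bound, let $\T'$ be the template of the solution in Lemma \ref{lem.sig}. That solution meets the hypotheses of Lemma \ref{lem.conc}. Therefore
\[
\opt(H_\T)\ge\opt(H')-\delta\ge\gv(\T')-5\delta\ge\alpha^*\val(\T')-5\delta\ge\alpha^*\val(\T)-11\delta.\qedhere
\]
\end{proof}

\section{An $(\alpha^*-\epsilon)$ Approximation for the Revenue Problem}

\begin{theorem}\label{thm.alg}
There is a randomized algorithm that, given $\epsilon>0$ and a revenue instance, outputs a tree of expected revenue at least $(\alpha^*-\epsilon)OPT$. For fixed $\epsilon$ it runs in polynomial time.
\end{theorem}

From here until Section \ref{sec.bounds} we fix $q=2/\delta+2$. We first show that this many labels suffice.

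\begin{lemma}\label{lem.sketch}
For every sketch $\tau$ and distribution $\mu$ on its labels, there is a map $\varphi$ to the labels of a sketch with $q$ labels such that, for all $a$ and $b$,
\[
r_{\varphi(\mu)}(\varphi(a),\varphi(b))\ge r_\mu(a,b)-2\delta .
\]
\end{lemma}

\begin{proof}
Embed the labels on a line so that every subtree is an interval. Mark the first and last labels. For $t=1,\dots,1/\delta-1$, also mark the label at which the cumulative mass first reaches $t\delta$. There are at most $q/2$ marks, and each gap between consecutive marks has mass at most $\delta$.

For an unmarked label $a$, consider the smallest subtree that contains $a$ and a mark. It contains at least one of the two marks bounding the gap of $a$. Call that mark $m(a)$, preferring the left one. The new sketch is the tree induced on the marks, with two children $m^0,m^1$ added below each mark $m$, and with unused labels added if needed. Set $\varphi(m)=m^0$ for a mark, and $\varphi(a)=m(a)^1$ otherwise.

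If $\tau_{ab}$ contains no mark, then $\varphi(a)=\varphi(b)$, and this label has mass at most $2\delta$. Otherwise $\tau_{ab}$ contains the marks to which $a$ and $b$ are assigned. Then every label mapped below the least common ancestor of $\varphi(a)$ and $\varphi(b)$ lies in $\tau_{ab}$, or in one of the two gaps just outside its extreme marks.
\end{proof}

We also need the following result of \cite{BRS,RT}. For every $\eta>0$ there is $t=\mathrm{poly}(q,1/\eta)$ such that any level $t+2$ Lasserre solution over $[q]^V$ can be conditioned on the labels of at most $t$ points, sampled from its own local distribution, so that the resulting marginals and covariances have expected correlation at most $\eta$. Conditioning preserves equality constraints, and preserves a linear objective in expectation. As usual we treat SDP solving and Gaussian sampling as exact.

\begin{lemma}\label{lem.sdp}
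For fixed $\delta$, we can find in polynomial time a solution of value at least $OPT-6\delta$ that meets the hypotheses of Lemma \ref{lem.conc}.
\end{lemma}

\begin{proof}
Go over all sketches with $q$ labels and no node of out-degree one, and over all vectors of label counts. For each, solve the Lasserre relaxation for $\eta=\delta^5/(4q)$, with the counts as equality constraints. The objective is linear because the counts fix $\mu$. By Lemma \ref{lem.sketch}, applied to the optimal tree, some choice has value at least $OPT-2\delta$.

After conditioning, the value is at least $OPT-3\delta$ with probability at least $\delta/2$, since it never exceeds $1$. The correlation exceeds $\delta^4/q$ with probability at most $\delta/4$. So we find a conditioning that is good in both respects by enumeration. Finally, replace $p_i$ by $(1-\delta)p_i+\delta u$ and $g_i$ by $(1-\delta)g_i$. As in Lemma \ref{lem.sig}, this resamples each label with probability $\delta$. It does not increase the correlation, and by \eqref{eq.cont} it costs at most $3\delta$.
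\end{proof}

\noindent\textbf{The algorithm:} Choose $\delta\le\epsilon/100$. If $n<4/\delta$, use exhaustive search. Otherwise:
\begin{enumerate}
\item Compute the solution of Lemma \ref{lem.sdp}.
\item Draw $Z$ and the $N_i$ in dimension $d$. Group the points by their signatures $s_i=s(p_i,Zg_i+N_i)$.
\item Let $\bar w$ be the average of $w$ over all permutations of $V$ that preserve the groups. Find a sketch with $q$ labels, and an assignment of one label to each point, of largest value for $\bar w$.
\item Permute each group uniformly at random, and make each point a child of its label.
\end{enumerate}

\begin{proof}[Proof of Theorem \ref{thm.alg}]
The value of an assignment for $\bar w$ depends only on how many points of each group receive each label. So Step 3 takes time $n^{O(q|\Sig|)}$.

Let $\T$ be the template of the solution. By Theorem \ref{thm.exist}, $H_\T$ has a labeling $x$ of value at least $\alpha^*(OPT-6\delta)-12\delta$. Apply Lemma \ref{lem.conc} to the rounding $\Phi_i(Y)=x_{s(p_i,Y)}$. It shows that $x^Z$ has expected value at least $\alpha^*OPT-22\delta$.

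Now consider the labeling $i\mapsto x_{s_i}$. The value of a labeling is an average, over an edge $\{i,j\}$ and a point $k$, of an expression that is linear in each of the three distributions. The $N_i$ are independent, and $k\in\{i,j\}$ with probability $2/n$. So this labeling has expected value at least $\alpha^*OPT-22\delta-2/n$. It is constant on each group, and hence has the same value for $\bar w$ as for $w$.

By Observation \ref{obs.blow} and Lemma \ref{lem.sketch}, the assignment found in Step 3 loses at most $2/n+2\delta$ against this labeling. Its value for $\bar w$ is the expected revenue for $w$ of the tree in Step 4. In total the expected revenue is at least $\alpha^*OPT-25\delta$. Since $OPT\ge1/4$, this is at least $(\alpha^*-\epsilon)OPT$.
\end{proof}

\section{Tightness of the Approximation}

We call a Gaussian rounding \emph{anonymous} if $\Phi_i$ depends on the point $i$ only through $p_i$. Its dimension, sketch and maps may still be tailored to the instance. Some such restriction is needed, or else the maps could simply list an optimal tree. The \emph{output} of a rounding is the tree in which each point is a child of its sampled label.

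\begin{theorem}\label{thm.tight}
For every $\epsilon>0$ the following hold.
\begin{enumerate}
\item[(a)] Some revenue instance has a solution of value $v$ with $OPT\le(\alpha^*+\epsilon)v$.
\item[(b)] Some revenue instance has a solution on which every anonymous Gaussian rounding outputs a tree of expected revenue at most $(\alpha^*+\epsilon)v$, although the solution consists of the marginals and covariances of a true distribution over label assignments of value $v$. In particular $v\le OPT$.
\end{enumerate}
\end{theorem}

The assignments in (b) will all have the same label counts, so that solution is feasible at every level of the Lasserre hierarchy. Both parts rest on a finite family of hard instances. Let $M=\lceil2|\Sig|^2/\zeta\rceil$. A \emph{candidate} is a sketch with $q$ labels together with a weighted instance $H=(\Sig,\beta,w)$ such that
\begin{itemize}
\item all weights are multiples of $1/M$, and $\beta$ is positive;
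\item the signatures form a solution of correlation at most $\delta^4/q$ and of value $v(H)\ge1/4$.
\end{itemize}

\begin{lemma}\label{lem.cand}
Every candidate satisfies $\opt(H)\ge\alpha^*v(H)-4\delta$, and some candidate satisfies $\opt(H)\le\alpha^*v(H)+12\delta$.
\end{lemma}

\begin{proof}
The first claim follows from Lemma \ref{lem.conc}. For the second, take a template $\T_0$ with $\gv(\T_0)\le(\alpha^*+\delta)\val(\T_0)$. Then $\val(\T_0)\ge\gv(\T_0)\ge1/3$. Apply the map of Lemma \ref{lem.sketch} to all its labels. This gives a template $\T$ with $q$ labels and $\val(\T)\ge\val(\T_0)-2\delta$. The Gaussians of $\T$ are obtained from those of $\T_0$ by summing columns, so $\gv(\T)\le\gv(\T_0)$.

Take $H'$ from Lemma \ref{lem.sig}. Move each of its two distributions by at most $\zeta$ in $\tv$, without adding new pairs, so that all weights are multiples of $1/M$ and $\beta$ is positive. This changes the correlation, the value and $\opt$ by at most $2\zeta\le\delta$ each. The resulting instance $H$ has correlation at most $5\zeta\le\delta^4/q$ and value $v(H)\ge\val(\T_0)-9\delta\ge1/4$. By Theorem \ref{thm.exist},
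\[
\opt(H)\le\gv(\T_0)+2\delta\le\alpha^*\val(\T_0)+3\delta\le\alpha^*v(H)+12\delta.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm.tight}]
Choose $\delta\le\epsilon/100$. Let $H=(\Sig,\beta,w)$ be a candidate as in the second claim of Lemma \ref{lem.cand}, and let $v=v(H)$. By Observation \ref{obs.blow}, a blow-up of $H$ proves (a).

For (b), let $\T$ be the template of the solution on $H$. Its data are rational, and by Lemma \ref{lem.conc} we have $\gv(\T)\le\opt(H)+4\delta\le\alpha^*v+16\delta$. Let $L$ be a large multiple of all denominators. We form a weighted instance whose points are the pairs $(i,z)$, where $i\in\Sig$ and $z\in[q]^L$ is a string with label frequencies exactly $p_i$. A random point has $i\sim\beta$ and $z$ uniform among such strings. A random pair $((i,z),(j,z'))$ has $(i,j)\sim w$ and $(z,z')$ uniform among pairs of strings with joint frequencies exactly $\pi_{ij}$. Blow this instance up to $n\ge2/\delta$ points.

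For $t\in[L]$, assign the label $z_t$ to every copy of $(i,z)$. By symmetry, each of these $L$ assignments has label frequencies $\E_{i\sim\beta}\,p_i$ and value $v$. Our solution is the one given by a uniform choice of $t$. In it, a copy of $(i,z)$ has marginal $p_i$, and each edge has the joint distribution $\pi_{ij}$. The joint frequencies of two independent strings converge in probability to the product of their frequencies. So the correlation is at most $\delta^4/q$ once $L$ is large.

An anonymous rounding of this solution is also a rounding of $\T$, with the same value. By Lemma \ref{lem.conc}, and allowing $2/n$ for a third point that equals an endpoint, its expected revenue is at most $\gv(\T)+4\delta+2/n\le\alpha^*v+21\delta\le(\alpha^*+\epsilon)v$.
\end{proof}

\begin{theorem}\label{thm.comp}
There is an algorithm that, given $\epsilon>0$, computes $\alpha^*$ to within $\epsilon$.
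\end{theorem}

\begin{proof}
By Lemma \ref{lem.cand}, the minimum of $\opt(H)/v(H)$ over all candidates is within $48\delta$ of $\alpha^*$. After contracting nodes of out-degree one there are finitely many candidates, and we can list them. By Lemma \ref{lem.sketch} and \eqref{eq.cont}, a grid search over labelings with $q$ labels finds each $\opt(H)$ to within $3\delta$.
\end{proof}

\section{Bounds on $\alpha^*$}\label{sec.bounds}

\begin{theorem}\label{thm.bounds}
$0.6\le\alpha^*\le2(\sqrt2-1)$.
\end{theorem}

For the lower bound we fix a template and compare three roundings, one triple at a time. For a triple $(i,j,\pi)$ let
\[
r=r_\mu(\pi),\qquad\gamma=r-r_\mu(p_ip_j^\top),\qquad\text{so that}\quad\max(0,\gamma)\le r\le\min(1,1+\gamma).
\]
The first rounding keeps the sketch, ignores $Y$ and outputs $p_i$. It earns $r-\gamma$. The other two are described by the function
\[
\Lambda(\gamma)=\frac{\pi-\arccos\gamma}{\pi+\arccos\gamma},
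\]
where, in trigonometric expressions, $\pi$ has its usual meaning.

\begin{lemma}\label{lem.hyper}
There are Gaussian roundings whose revenue on every triple tends to $\Lambda(\gamma)$.
\end{lemma}

\begin{proof}
The number $r_\mu(a,b)$ is the sum of $\mu(\mathrm{parent}(A))-\mu(A)$ over the proper subtrees $A$ containing both $a$ and $b$. So the matrix $r_\mu$ equals $U^\top U$ for some $q\times q$ matrix $U$. Given $q$ rows of the Gaussian pair, the variables $\sum_{t,a}U_{ta}Y_{ta}$ and $\sum_{t,a}U_{ta}Y'_{ta}$ have covariance $\gamma$ and variances at most $1$. Add private Gaussian noise to make both variances $1$, and take signs. Each sign is unbiased, and the two agree with probability $h=1-\arccos(\gamma)/\pi$.

Use $\ell$ independent signs of this kind to walk down a complete binary tree. Then $\nu$ is uniform, and the revenue is $\sum_{t=1}^\ell(h/2)^t$. This tends to $h/(2-h)=\Lambda(\gamma)$.
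\end{proof}

The third rounding starts with the random bisection of \cite{AAV}. We round it using the following inequality of Austrin, Benabbas and Georgiou \cite{ABG}, from their computer-assisted analysis of linear biases. Let $c=0.86451$. Let $\xi,\xi'$ be $\pm1$ random variables with means $m,m'$ and correlation coefficient $\rho$, where $\rho=0$ if either is constant. Threshold two standard Gaussians of correlation $\rho$ to obtain signs with means $cm$ and $cm'$. Then these signs differ with probability at least $0.8736\Pr[\xi\ne\xi']$. Applying this to $\xi$ and $-\xi'$ shows that they also agree with probability at least $0.8736\Pr[\xi=\xi']$.

\begin{lemma}\label{lem.bisect}
There are distributions over Gaussian roundings whose expected revenue on every triple tends to at least $0.4368\,r\,(1+\Lambda(\gamma))$.
\end{lemma}

\begin{proof}
Refine the sketch $\tau$ to a binary tree and order the two children of each node at random. Give the labels consecutive intervals of lengths $\mu(a)$ in $[0,1]$. Take independent uniform points in the intervals of $a$ and $b$. If $a\ne b$, then by symmetry each point lies on average at the center of its side of the least common ancestor. So their expected distance is at most $\mu(\tau_{ab})/2$. If $a=b$ it is $\mu(a)/3$.

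Draw $t$ uniformly from $[0,1/2]$. Let $f=1$ on $[t,t+1/2]$ and $f=-1$ elsewhere. Two points at distance $y$ get different signs with probability at most $2y$. Let $F(a)$ be the mean of $f$ at a uniform point of the interval of $a$. Given $(a,b)\sim\pi$, let $\xi,\xi'$ be independent signs with means $F(a),F(b)$. Then
\[
\E_F\Pr[\xi=\xi']\ge r .
\]

Fix $F$, and let $m_i=\sum_ap_i(a)F(a)$. Then $\E_{i\sim\beta}\,m_i=\int f=0$. For a row $y$ of $Y$, the variable $\sum_aF(a)y_a$ has variance at most $1-m_i^2$. Its covariance with the corresponding variable of $Y'$ is that of $\xi$ and $\xi'$. Add private noise to bring the variance to $1-m_i^2$, and normalize. If $m_i=\pm1$, use a private standard Gaussian instead. Now threshold to get a sign with mean $cm_i$. The two sides of this cut have $\nu$-mass exactly $1/2$, and on average over $F$ the pair stays together with probability at least $0.8736r$.

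Continue on each side as in Lemma \ref{lem.hyper}, using fresh rows. A pair that stayed together earns $\frac12+\frac12\Lambda(\gamma)$ in the limit.
\end{proof}

\begin{observation}\label{obs.lambda}
If $\gamma\ge0$ then $\Lambda(\gamma)\ge\frac13+0.28\gamma$. If $\gamma\le0$ then $\Lambda(\gamma)\ge\frac{1+\gamma}3$.
\end{observation}

\begin{proof}
For $\gamma\ge0$ put $x=\arcsin\gamma\ge\gamma$. Then $\Lambda(\gamma)=\frac13+\frac{8x}{9\pi-6x}\ge\frac13+\frac{8\gamma}{9\pi}$. For $-1<\gamma\le0$ put $\theta=\arccos(-\gamma)\le\pi/2$. Then
\[
(1+\gamma)/\Lambda(\gamma)=(1-\cos\theta)(2\pi-\theta)/\theta .
\]
The right side equals $3$ at $\theta=\pi/2$. It is increasing, since $\theta$ times its logarithmic derivative is $\theta\cot\frac\theta2-1-\frac\theta{2\pi-\theta}\ge\frac\pi2-\frac43>0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm.bounds}]
Use the roundings of Lemma \ref{lem.bisect}, those of Lemma \ref{lem.hyper}, and the first rounding, with probabilities $0.82$, $0.08$ and $0.1$ respectively. As $\gv$ is at least the value of any mixture, the lower bound follows once every triple satisfies
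\[
\Delta:=0.358\,r(1+\Lambda(\gamma))+0.08\Lambda(\gamma)+0.1(r-\gamma)-0.6r\ \ge\ 0 .
\]
If $\gamma\ge0$, Observation \ref{obs.lambda} gives
\[
\Delta\ge r(0.1\gamma-0.023)+0.026-0.078\gamma .
\]
This is linear in $r\in[\gamma,1]$. At $r=1$ it equals $0.003+0.022\gamma>0$. At $r=\gamma$ it equals $0.1\gamma^2-0.101\gamma+0.026$, which has negative discriminant. If $\gamma=-y<0$, then $r\le1-y$, and Observation \ref{obs.lambda} gives
\[
\Delta\ge(1-y)(0.004-0.12y)+0.1y=0.12y^2-0.024y+0.004 ,
\]
which also has negative discriminant. Hence $\alpha^*\ge0.6$.

For the upper bound we use the subadditivity argument of Kindler and O'Donnell \cite{KO}. Take a single type with $p=u$, and let the sketch be a complete binary tree with $q$ labels. Take a single triple, in which the two labels are identical with probability $\rho=1/\sqrt2$ and independent otherwise. As $q$ grows, the value of this template tends to $\rho+(1-\rho)/3=(1+\sqrt2)/3$.

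Let $Y,Y''$ be independent Gaussians of this type and let $Y'=(Y+Y'')/\sqrt2$. Both $(Y,Y')$ and $(Y',Y'')$ are distributed as the Gaussian pair. Fix any rounding, with sketch $\sigma$ and value $R$, and let $a,b,e$ be the labels it samples for $Y,Y',Y''$. The labels $a$ and $e$ are independent samples from $\nu$. Among any three labels, at most one lies outside the subtree spanned by the other two. Therefore $\E\,\nu(\sigma_{ae})\ge2/3$. Since $\sigma_{ae}\subseteq\sigma_{ab}\cup\sigma_{be}$, we get $2(1-R)\ge2/3$, that is, $R\le2/3$. It follows that
\[
\alpha^*\le\frac{2/3}{(1+\sqrt2)/3}=2(\sqrt2-1).\qedhere
\]
\end{proof}

\end{document}
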